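# Bounding the uncertainty of a belief net response: Sharp error-bars for improbable evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a belief net are learned from data, its response to a query $\mathrm P(H=h\mid \mathbf E=\mathbf e)$ is a random variable. Belief nets are often asked about evidence so improbable that no training case matches it. This paper determines how uncertain such a response can be, over all networks.

Suppose every Dirichlet count is at least $a\ge1$. We prove that the surprisal (negative log-probability) of any event has posterior variance at most $1/a$ times its posterior mean, and that this mean is at most $1+1/(2a)$ times the plug-in surprisal. Both constants are optimal for every $a$. It follows that the true variance of any response is at most $\big(\frac1a+\frac1{2a^2}\big)\ln\frac{4}{\hat P(\mathbf e)}$, where $\hat P(\mathbf e)$ is the plug-in probability of the evidence. These results come from a monotonicity theorem for moments, which includes a sharp hypercontractive inequality for belief nets. The same theorem yields credible intervals with guaranteed coverage, for arbitrary counts, at the cost of four inference calls.

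*Keywords:* Bayesian belief network; Variance; Surprisal; Hypercontractivity; Credible interval

## 1. Introduction

One reason to build a belief net is that it can answer queries about situations that never occurred in the training sample. A patient with thirty findings is almost certainly unlike every previous patient, and the net still returns a diagnosis. This response is a ratio of two tiny probabilities, each assembled from many uncertain parameters.

Van Allen, Singh, Greiner and Hooper [21] attach error bars to a response by the Delta method. Their guarantee concerns one query on one network, in the limit of large samples. It does not say how the required sample depends on the evidence. Since their variance formula divides by $\hat P(\mathbf e)^2$, one might fear that hidden variables can be arranged to make improbable evidence very expensive.

We therefore ask how uncertain a response can be, given only

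- a lower bound $a$ on the count behind each CPtable entry, and
- the probabilities $\hat P(h,\mathbf e)$ and $\hat P(\neg h,\mathbf e)$ that ordinary inference already computes.

The answer is that the log-odds of the response has posterior standard deviation at most

$$\sqrt{\frac1a+\frac1{2a^2}}\left(\sqrt{\ln\frac1{\hat P(h,\mathbf e)}}+\sqrt{\ln\frac1{\hat P(\neg h,\mathbf e)}}\right),$$

and that no smaller constant works. There is no remainder term, and no restriction on the graph, the domains or the number of hidden variables.

This has several uses. (1) It shows that counts large compared with $\ln(1/\hat P(\mathbf e))$ always suffice, and are sometimes needed. (2) The case $a=1$ covers flat priors with any complete sample, including the empty one. (3) The proof also bounds the bias of the plug-in log-odds, and produces error bars that need neither a Normal nor a Beta model.

Section 2 fixes notation and Section 3 states the main theorems. Section 4 gives the error-bar algorithm, which tolerates small counts. Section 5 proves the constants optimal, and Section 6 compares the results with earlier work. Appendix A treats a single Beta parameter, where the main difficulty lies. The other proofs are in Appendix B.

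## 2. Preliminaries

### 2.1. Belief nets

A belief net has variables $X_1,\dots,X_n$, listed in topological order, each with finitely many (at least two) values. For each variable $C$ and each assignment $\mathbf f$ to its parents, it has a CPtable row $\Theta_{C|\mathbf f}=(\Theta_{c|\mathbf f})_c$. The probability $P_\Theta(\mathbf x)$ of a full assignment is the product of the $n$ entries that it selects. An *event* is any set of full assignments. For a function $g$ we write $P_\Theta(g)=\sum_{\mathbf x}P_\Theta(\mathbf x)g(\mathbf x)$.

As in [21], the rows are independent under the posterior. Each is either fixed (possibly deterministic) or Dirichlet distributed. We call the Dirichlet parameters $m_{c|\mathbf f}>0$ *counts*; they include the prior. The symbols $\mathrm E$, $\mathrm{Var}$ and $\mathrm{sd}$ refer to this posterior. We put $\hat\Theta=\mathrm E[\Theta]$ and $\hat P=P_{\hat\Theta}$, so that $\mathrm E[P_\Theta(g)]=\hat P(g)$.

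### 2.2. Surprisal and log-odds

For an event $A$ with $\hat P(A)>0$, define its *surprisal* and its *plug-in surprisal* by

$$\Lambda_A=-\ln P_\Theta(A),\qquad L_A=-\ln\hat P(A).$$

A query determines the events $A_+=\{H=h,\mathbf E=\mathbf e\}$ and $A_-=\{H\ne h,\mathbf E=\mathbf e\}$. We assume that both have positive probability, and abbreviate their surprisals to $\Lambda_\pm$ and $L_\pm$. The response $q(\Theta)=P_\Theta(h\mid\mathbf e)$ has log-odds

$$\ell(\Theta)=\ln\frac{q(\Theta)}{1-q(\Theta)}=\Lambda_--\Lambda_+ .$$

For a conditional query, $q(\hat\Theta)$ generally differs from $\mathrm E[q(\Theta)]$. The identity used in [21, Eq. (3)] requires that the posterior also be conditioned on $\mathbf e$; see [11].

### 2.3. Moments and entropy

For a bounded random variable $Z\ge0$, let $\|Z\|_s=(\mathrm E Z^s)^{1/s}$ for $s\neq0$, and $\|Z\|_0=\exp\mathrm E\ln Z$. If $s<0$ and $\mathrm EZ^s=\infty$, then $\|Z\|_s=0$. Minkowski's inequality holds for $s\ge1$, and holds in reverse for $s<0$.

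Let $\mathrm{Ent}(Z)=\mathrm E[Z\ln Z]-\mathrm EZ\,\ln\mathrm EZ$. We use the subadditivity of entropy [3, Theorem 4.10]: if $Z$ is a function of independent variables $B_1,B_2,\dots,B_N$, then

$$\mathrm{Ent}(Z)\le\sum_j\mathrm E\,[\mathrm{Ent}_j(Z)],\tag{1}$$

where $\mathrm{Ent}_j$ integrates over $B_j$ alone.

## 3. The posterior spread of a response

**Definition 1.** A belief net has *count floor* $a\ge1$ if $m_{c|\mathbf f}\ge a$ for every entry of every Dirichlet row. We write

$$\gamma=\sqrt{\frac1a+\frac1{2a^2}},\qquad s_0=-\frac{2(a-1)}3 .$$

Fixed rows are unrestricted. Variables that are neither in the query nor ancestors of its variables may be deleted before $a$ is computed.

**Theorem 2.** *In any belief net with count floor $a$, every event with $\hat P(A)>0$ satisfies*

$$\mathrm{Var}(\Lambda_A)\le\frac1a\,\mathrm E[\Lambda_A],\qquad L_A\le\mathrm E[\Lambda_A]\le\Big(1+\frac1{2a}\Big)L_A .\tag{2}$$

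*Every query satisfies*

$$\mathrm{sd}\big(\ell(\Theta)\big)\le\gamma\big(\sqrt{L_+}+\sqrt{L_-}\big),\tag{3}$$

$$-\frac{L_+}{2a}\le\mathrm E[\ell(\Theta)]-\ell(\hat\Theta)\le\frac{L_-}{2a},\tag{4}$$

$$\mathrm{Var}\big(q(\Theta)\big)\le\gamma^2\ln\frac4{\hat P(\mathbf e)} .\tag{5}$$

For example, let $a=1000$, $q(\hat\Theta)=1/2$ and $\hat P(\mathbf e)=10^{-6}$. Eq. (3) gives $\mathrm{sd}(\ell)\le0.241$, and hence $\mathrm{sd}(q)\le0.061$, whatever the network. Lowering $\hat P(\mathbf e)$ to $10^{-24}$ does not quite double these bounds.

At the other extreme, take $a=1$ and let $P_\Theta(A)$ be a product of $k$ uniform parameters. Then $\Lambda_A$ has mean $k$ and variance $k$, so the first inequality in Eq. (2) is an equality.

Theorem 2 follows from a comparison between moments of any two orders.

**Theorem 3.** *In any belief net with count floor $a$, and for any $g\ge0$, the function*

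$$M(s)=\big\|P_\Theta\big(g^{1/(2a+s)}\big)\big\|_s^{\,2a+s}$$

*is non-increasing on $[s_0,\infty)$.*

When $g$ is the indicator of $A$, the variance bound in Eq. (2) says that $M'(0)\le0$, and the upper bound on the mean says that $M(0)\ge M(1)$.

Applying the theorem to $g^{2a+s}$, and comparing the orders $s$ and $1$, shows that belief nets are *hypercontractive*. With $p=(2a+s)/(2a+1)$,

$$\|P_\Theta(g)\|_s\le\hat P(g^p)^{1/p}\quad(s\ge1),\qquad\|P_\Theta(g)\|_s\ge\hat P(g^p)^{1/p}\quad(s_0\le s\le1).\tag{6}$$

The left sides are integrals over all the parameters. The right sides involve only the network with mean parameters.

## 4. Computing guaranteed error bars: MOMENTBOUND

A real network often has a few small counts, and these make its count floor small. In this section the counts are therefore *arbitrary* positive numbers, and $a>1$ is a threshold chosen by the user. An order $s$ is *admissible* if $s\ge1$ or $s_0\le s<0$. As before, $p=(2a+s)/(2a+1)$.

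### 4.1. Modified CPtables

Given an event $A$ and an admissible $s$, MOMENTBOUND replaces each row $(\Theta_c)_c$ by numbers $(T_c)_c$, using the first rule that applies.

1. If $A$ specifies the value of the row's variable, put $T_c=\|\Theta_c\|_s^p$.
2. If the row is fixed, put $T_c=\Theta_c$.
3. Otherwise, put all values with $m_c\ge a$ in one group, and each remaining value in a group of its own. For a group $G$, let $\Theta_G$ and $m_G$ be the sums of its entries and of its counts. Put
$$W_G=\|\Theta_G\|_s,\qquad W=\sum_GW_G,\qquad T_c=W^{p-1}\,W_G\,\frac{m_c}{m_G}\quad(c\in G),$$
with $T_c=0$ if $W=0$.

All these norms are Beta moments. If the row has total count $m$, then

$$W_G^{\,s}=\frac{\Gamma(m_G+s)\,\Gamma(m)}{\Gamma(m_G)\,\Gamma(m+s)}$$

when $m_G+s>0$, and $W_G=0$ otherwise.

MOMENTBOUND returns $T_s(A)$, the sum over $\mathbf x\in A$ of the product of the modified entries selected by $\mathbf x$. For $A=A_\pm$ this takes one run of bucket elimination [6] on the original graph.

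**Theorem 4.** *For arbitrary counts, $\|P_\Theta(A)\|_s\le T_s(A)^{1/p}$ when $s\ge1$. The reverse inequality holds when $s_0\le s<0$.*

Rule 3 returns the mean row when all its counts reach the threshold. A row with small counts changes only the terms of $T_s(A)$ that use that row.

### 4.2. From moments to error bars

Given $\delta\in(0,1)$, put $t=\ln(2/\delta)$ and

$$b_s(A)=\frac1p\ln T_s(A)+\frac ts .$$

**Theorem 5.** *For arbitrary counts, and any admissible orders $s_\pm\ge1$ and $r_\pm<0$, the interval*

$$\big[\,b_{r_+}(A_+)-b_{s_-}(A_-),\ \ b_{s_+}(A_+)-b_{r_-}(A_-)\,\big]\tag{7}$$

*contains $\ell(\Theta)$ with posterior probability at least $1-\delta$. If the net has count floor $a$ and $L_\pm\le(2a+1)t\le(a-1)^2L_\pm$, then the orders can be chosen so that this interval lies within*

$$\Big(1+\frac1{2a}\Big)\ell(\hat\Theta)\ \pm\ \gamma\sqrt{2t}\,\big(\sqrt{L_+}+\sqrt{L_-}\big).\tag{8}$$

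Eq. (7) costs four inference calls. The threshold and the orders may be tuned freely, because the endpoints do not depend on the random $\Theta$. Eq. (8) needs nothing beyond the query itself. In the example with $a=1000$ and $\hat P(\mathbf e)=10^{-6}$, it certifies that $q(\Theta)\in[0.35,0.65]$ with probability at least $0.9$.

## 5. Tightness

### 5.1. The worst networks

Let $\bar\Phi$ be the upper tail of the standard Normal distribution, and define $\tau(x)$ by $\bar\Phi(\tau(x))=e^{-x}$. Recall that $\tau(x)/\sqrt{2x}\to1$ as $x\to\infty$.

**Theorem 6.** *Fix $a\ge1$ and $L_+^*,L_-^*>\ln2$, and let $\sigma_*=\gamma\,\big(\tau(L_+^*)+\tau(L_-^*)\big)/\sqrt2$. There is a sequence of queries, on nets with count floor $a$ and treewidth two, for which $L_\pm\to L_\pm^*$ and*

1. *$\liminf\mathrm{sd}(\ell(\Theta))\ge\sigma_*$;*
2. *any intervals containing $\ell(\Theta)$ with probability at least $1-\delta$ have lengths with lower limit at least $2\tau(t)\sigma_*$, where $t=\ln(2/\delta)$.*

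Letting $L_\pm^*\to\infty$ shows that $\gamma$ is the best constant in Eq. (3), for each $a$. As $\gamma^2$ is the product of the constants $1/a$ and $1+1/(2a)$ in Eq. (2), neither of those can be lowered. The width of Eq. (8) is also optimal, up to a factor tending to $1$ as $L_\pm$ and $t$ grow.

In these networks the hypothesis is a majority vote of many hidden variables, and the evidence says only that the vote was lopsided. If $L_+^*=L_-^*$ is much larger than $a$, the plug-in response is $1/2$, but $q(\Theta)$ is nearly always close to $0$ or to $1$.

### 5.2. Naïve Bayes

Familiar networks are not far from the worst case. Take a binary Naïve Bayes net with $k$ observed features and every row $\mathrm{Be}(a,a)$. Then $L_\pm=(k+1)\ln2$ and, with $\psi'$ the trigamma function,

$$\mathrm{Var}(\ell)=2\psi'(a)+2k\big(\psi'(a)-\psi'(2a)\big)\ge\frac{k+1}a ,$$

because $\psi'(x)-1/x$ is positive and decreasing. So no network with the same $a$ and $L_\pm$ can exceed this standard deviation by more than the factor $\sqrt{(4+2/a)\ln2}$. For large $a$ this factor is about $1.67$.

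### 5.3. Counts below one

Eq. (2) does not extend to all $a>0$. For a single $\mathrm{Be}(\frac12,\frac12)$ parameter, $\mathrm{Var}(\Lambda)=\pi^2/3$, which exceeds $2\,\mathrm E[\Lambda]=4\ln2$.

## 6. Related work

Kleiter [13] and Van Allen et al. [21] approximate the variance of a response by the Delta method, and Hooper et al. [11] refine the approximation by doubling the network. These methods estimate the variance of a particular query, and their estimates will often be well below our bounds. They do not certify it for a finite sample. Exact results are available in special cases: Hooper [10] identifies responses that are Beta distributed, and Nakamura et al. [15] compute the variance of a marginal probability when the treewidth is bounded. Neapolitan and Kenevan [16] bound the variances of prior probabilities in certain binary nets. Theorem 2 covers all conditional queries on all structures.

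Henrion et al. [9] observed experimentally that diagnosis is insensitive to noise in the parameters. Chan and Darwiche [5] bound the change in the log-odds of a response by the change in the log-odds of one parameter. Adding such bounds gives a quantity that grows with the number of CPtables. Sharp concentration results for Dirichlet variables [14,19] concern linear functions of a row, and sums of such functions. Our bounds control the *relative* error of a small probability that is a polynomial in many rows.

The outline of our proof is classical: establish a two-point inequality, tensorize it, and differentiate a norm. It comes from Bonami [1] and Gross [8], and reverse hypercontractivity is due to Borell [2]. Majority votes are the standard extremal examples in that theory [17]. Bounding a variance by a mean has a precedent in first-passage percolation [12].

The closest results concern Carlson's hypergeometric mean [4], which is $\|P_\Theta(g)\|_s$ for a net with one node. Richards [20] and, recently, Deng, Peng and Zou [7] compare this mean sharply with power means. For one $\mathrm{Be}(a,a)$ row, Eq. (6) is their inequality. The proof in [7] also uses a comparison argument for the hypergeometric equation, of which Eq. (A.2) below is the Riccati form. For one uniform row, Theorem 3 is a case of the comparison theorem for Stolarsky means [18].

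In our terms, [7,20] compare the order $s$ with the order $1$. Theorem 3 compares any two orders, for unequal counts and arbitrary networks. The variance bound uses this extra strength. Eq. (6) alone confines $\Lambda_A$ to a window whose width includes a term $L_A/(2a)$, whereas Eq. (2) gives fluctuations of order $\sqrt{L_A/a}$ even when $L_A$ is far larger than $a$.

## 7. Conclusion

### Further extensions

The proof of Theorem 3 also applies to some compact CPtable encodings; see Comment#1 in Appendix B. It does not cover parameters shared between time slices, or the dependent posteriors produced by incomplete data. We have not optimized the constant in Eq. (5). Nor have we measured how conservative Eq. (7) is on benchmark networks.

### Contributions

We have found how the worst-case uncertainty of a belief net response depends on its counts and on the probability of its evidence. The dependence on that probability is logarithmic, and the optimal constant on the log-odds scale is $\gamma$, for every count floor $a\ge1$. The underlying moment inequality also supplies error bars that are valid for every sample size and have the same order of cost as inference.

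## Appendix A. "Single parameter" case

For a probability vector $\pi$ and a nonnegative vector $y$ with $\bar y=\sum_c\pi_cy_c$, let

$$\mathcal E_\pi(y)=\sum_c\pi_c\,y_c\ln y_c-\bar y\ln\bar y\ \ge0 .$$

We write $\mathcal E_B(y_1,y_0)$ when $\pi=(B,1-B)$.

**Lemma 7.** *Let $B\sim\mathrm{Be}(\alpha,\beta)$ with $\alpha,\beta\ge a\ge1$. Let $y_1,y_0>0$ and $Y=By_1+(1-B)y_0$. Then, for every $s\ge s_0$,*

$$2a\,\mathrm{Ent}(Y^s)\le s^2\,\mathrm E\big[Y^{s-1}\mathcal E_B(y_1,y_0)\big].$$

**Proof.** The claim is homogeneous in $(y_1,y_0)$, and is unchanged by exchanging $(\alpha,y_1)$ with $(\beta,y_0)$. It is trivial if $y_1=y_0$. So take $y_0=1$ and $y_1=e^z$ with $z>0$.

The function $K(s,z)=\ln\|Y\|_s$ is smooth on $\mathbb R^2$. Writing partial derivatives as subscripts, we have

$$\frac{\mathrm{Ent}(Y^s)}{\mathrm EY^s}=s^2K_s,\qquad\frac{\mathrm E[Y^{s-1}\mathcal E_B(e^z,1)]}{\mathrm EY^s}=zK_z-K-sK_s .$$

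It therefore suffices to show that $zK_z-K-(2a+s)K_s\ge0$. This expression vanishes at $z=0$. With $w=K_z$, its derivative in $z$ is

$$D=zw_z-(2a+s)w_s .\tag{A.1}$$

We prove that $D\ge0$ for $z>0$.

*Step 1: A differential equation for $w$.* Let $R=Be^z/Y$, and let $\langle\cdot\rangle$ denote expectation with the weight $Y^s/\mathrm EY^s$. Then $w=\langle R\rangle\in(0,1)$ and $w(s,0)=\alpha/(\alpha+\beta)$. Since $R_z=R(1-R)$ and $(Y^s)_z=sRY^s$,

$$w_z=(1-s)\langle R(1-R)\rangle+sw(1-w).$$

Integration by parts against the Beta density gives

$$\mathrm E\big[(\alpha(1-B)-\beta B)Y^{s-1}\big]=(1-s)(e^z-1)\,\mathrm E\big[B(1-B)Y^{s-2}\big].$$

That is, $\alpha e^z(1-w)-\beta w=(1-s)(e^z-1)\langle R(1-R)\rangle$. Hence

$$w_z=sw(1-w)+\frac{\alpha e^z(1-w)-\beta w}{e^z-1}.\tag{A.2}$$

*Step 2: A comparison function.* Put $\phi(z)=e^z-1-z$ and $\omega=\phi(z)/\phi(-z)$. Then $\omega>1$ for $z>0$, and $\omega\to1$ as $z\to0$. Using $\phi(z)+\phi(-z)=(e^z-1)(1-e^{-z})$, we find

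$$J:=(\ln\omega)'=\frac{(1-e^{-z})(e^z-\omega)}{\phi(z)}=\frac{(e^z-\omega)+(e^z/\omega-1)}{e^z-1}.\tag{A.3}$$

Over the positive denominator $\phi(z)\phi(-z)$, the same quantity is

$$J=\frac{2z\sinh z-4(\cosh z-1)}{2z\sinh z-2(\cosh z-1)-z^2}.$$

Three times this numerator minus twice this denominator equals

$$2z\sinh z-8(\cosh z-1)+2z^2=\sum_{j\ge2}\frac{(4j-8)z^{2j}}{(2j)!}\ge0 .$$

So $J\ge2/3$. In particular $\omega<e^z$, and both bracketed terms on the right of Eq. (A.3) are positive.

*Step 3: A lower bound on $w$.* Let $\xi=\beta w/(\alpha(1-w))$, which equals $1$ at $z=0$. By Eq. (A.2),

$$(\ln\xi)_z=s+\frac{\alpha(e^z-\xi)+\beta(e^z/\xi-1)}{e^z-1}.$$

The right side decreases in $\xi$. So at any $z>0$ where $\xi\le\omega$,

$$(\ln\xi)_z\ge s+aJ\ge J,$$

since $(a-1)J\ge-s_0\ge-s$. Thus $\ln(\xi/\omega)$ starts at zero and has nonnegative derivative wherever it is negative. It can never become negative, so

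$$\xi\ge\omega\qquad(z>0).\tag{A.4}$$

*Step 4: A differential equation for $D$.* Let $k=z/(1-e^{-z})$ and $\kappa=k'$. Direct calculation gives $\kappa=\omega/(1+\omega)\in(\frac12,1)$. Eq. (A.2) reads $zw_z=F(s,z,w)$, where

$$F(s,z,w)=szw(1-w)+\alpha k(1-w)-\beta(k-z)w .$$

Differentiating gives $(zw_z)_z=F_z+F_ww_z$ and $zw_{sz}=F_s+F_ww_s$. Hence

$$zD_z=F_wD+zF_z-(2a+s)F_s=F_wD+zS,\tag{A.5}$$

where

$$S=\alpha\kappa(1-w)+\beta(1-\kappa)w-2a\,w(1-w).$$

*Step 5: The signs of $S$ and $D$.* If $w\le\frac12$, then $\alpha,\beta\ge a$ gives

$$S\ge a(1-2w)(\kappa-w)\ge0 .$$

If $w>\frac12$, we use $a\le\alpha\kappa+\beta(1-\kappa)$ instead, and obtain

$$S\ge(2w-1)\big[\beta(1-\kappa)w-\alpha\kappa(1-w)\big].$$

The bracket is nonnegative by Eq. (A.4), because $\omega=\kappa/(1-\kappa)$. So $S\ge0$ in both cases.

Let $\mu>0$ solve $z\mu'=-F_w\mu$ on $(0,\infty)$. By Eq. (A.5), $(\mu D)_z=\mu S\ge0$. As $z\to0$ we have $F_w\to-(\alpha+\beta)<0$, so $\mu$ stays bounded. Also $D\to0$, because $w(s,0)$ does not depend on $s$. Thus $\mu D$ is non-decreasing and tends to $0$ at $z=0$, which gives $D\ge0$. □

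## Appendix B. Proofs

**Proof of Theorem 3.** We first express the net as a tree of coin tosses. For a Dirichlet row with counts $m_1,\dots,m_d$, the ratios

$$\Theta_c/(\Theta_c+\dots+\Theta_d),\qquad c<d,$$

are independent, with distributions $\mathrm{Be}(m_c,\,m_{c+1}+\dots+m_d)$. Both parameters are at least $a$. A value can be drawn from the row by tossing coins with these biases until the first success, taking the last value if none succeeds. Let $B_1,\dots,B_N$ list the biases from all rows.

Drawing $X_1,\dots,X_n$ in order now defines a finite tree whose leaves are the full assignments. Each internal node either tosses one of the coins or draws from a fixed row. *No coin occurs twice on a path.*

Assume for now that $g>0$, and put $Z=P_\Theta(g)$. For a node $u$, let $P(u)$ be the probability of reaching it, and let $Y_u$ be the expected value of $g$ when the process starts from $u$. For internal $u$, let $\mathcal E(u)=\mathcal E_\pi(y)$, where $\pi$ lists its branch probabilities and $y$ lists the values $Y_v$ of its children. The following sum telescopes:

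$$\sum_uP(u)\,\mathcal E(u)=P_\Theta(g\ln g)-Z\ln Z .\tag{B.1}$$

Fix a coin $j$, and let $U_j$ be the set of nodes that toss it. Write $u1$ and $u0$ for the children of $u\in U_j$. Then $Z=B_jy_1+(1-B_j)y_0$, with

$$(y_1,y_0)=(\zeta,\zeta)+\sum_{u\in U_j}P(u)\,(Y_{u1},Y_{u0}).$$

Here $\zeta\ge0$ is the contribution of the paths that avoid $U_j$. Nothing on the right depends on $B_j$, and $y_1,y_0\ge\min g>0$.

The function $\mathcal E_\pi(y)=\sum_c\pi_cy_c\ln(y_c/\bar y)$ is convex and homogeneous of degree one in $y$, so it is subadditive. It vanishes on constant vectors. Therefore

$$\mathcal E_{B_j}(y_1,y_0)\le\sum_{u\in U_j}P(u)\,\mathcal E(u).$$

Apply Eq. (1) to $Z^s$, and then apply Lemma 7 to each coin with the other coins held fixed. The sets $U_j$ are disjoint and all terms of Eq. (B.1) are nonnegative. So for $s\ge s_0$,

$$2a\,\mathrm{Ent}(Z^s)\le s^2\,\mathrm E\Big[Z^{s-1}\big(P_\Theta(g\ln g)-Z\ln Z\big)\Big].\tag{B.2}$$

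Now put $g_s=g^{1/(2a+s)}$ and $Z=P_\Theta(g_s)$. Since $\partial g_s/\partial s=-g_s\ln g_s/(2a+s)$, for $s\ne0$ we have

$$(\ln M)'(s)=\ln\|Z\|_s+(2a+s)\frac{\mathrm{Ent}(Z^s)}{s^2\,\mathrm EZ^s}-\frac{\mathrm E[Z^{s-1}P_\Theta(g_s\ln g_s)]}{\mathrm EZ^s}.$$

Substituting $\ln\|Z\|_s=\big(\mathrm E[Z^s\ln Z]-\mathrm{Ent}(Z^s)/s\big)/\mathrm EZ^s$ gives

$$(\ln M)'(s)=\frac1{\mathrm EZ^s}\left\{\frac{2a}{s^2}\mathrm{Ent}(Z^s)-\mathrm E\Big[Z^{s-1}\big(P_\Theta(g_s\ln g_s)-Z\ln Z\big)\Big]\right\}.$$

This is at most zero, by Eq. (B.2) applied to $g_s$. As $M$ is continuous at $s=0$, it is non-increasing on $[s_0,\infty)$.

For $g\ge0$, apply this to $g+\varepsilon$ and let $\varepsilon\downarrow0$. Each $M(s)$ converges, by dominated convergence when $s>0$ and by monotone convergence when $s\le0$. □

**Comment#1: Other CPtable encodings.** The proof needs only independent Beta coins, with parameters at least $a$, none of which occurs twice on a path. So Theorems 2 and 3 remain true when rows of the same CPtable are tied, as in a CP-tree. They also cover Noisy-OR nodes whose inhibition probabilities are such coins, since these nodes can be written using extra roots and a deterministic row. Both encodings are listed as desirable extensions in [21].

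**Proof of Theorem 2.** Choose $\mathbf x\in A$ with $\hat P(\mathbf x)>0$. Then $P_\Theta(A)\ge P_\Theta(\mathbf x)$, which is a product of positive constants and independent Beta variables. So $\Lambda_A$ has a finite moment generating function near zero. For $g$ the indicator of $A$,

$$\ln M(s)=(2a+s)\Big(-\mathrm E[\Lambda_A]+\frac s2\mathrm{Var}(\Lambda_A)+O(s^2)\Big).$$

Since $s_0\le0$, Theorem 3 shows that the derivative at zero, $a\,\mathrm{Var}(\Lambda_A)-\mathrm E[\Lambda_A]$, is at most zero. The inequality $M(0)\ge M(1)$ reads $2a\,\mathrm E[\Lambda_A]\le(2a+1)L_A$. Jensen's inequality gives $\mathrm E[\Lambda_A]\ge L_A$. This proves Eq. (2).

Eq. (2) implies $\mathrm{sd}(\Lambda_\pm)\le\gamma\sqrt{L_\pm}$ and $0\le\mathrm E[\Lambda_\pm]-L_\pm\le L_\pm/(2a)$. Eqs. (3) and (4) follow, as $\ell=\Lambda_--\Lambda_+$.

For Eq. (5), give $H$ a new binary child $H'$ with fixed rows. Let it equal $1$ with probability $3/4$ when $H=h$, and with probability $1/4$ otherwise. The response $q'=P_\Theta(H'=1\mid\mathbf e)$ equals $\frac14+\frac q2$, and both of its plug-in surprisals are at most $\ln(4/\hat P(\mathbf e))$. The logistic function is $\frac14$-Lipschitz. So Eq. (3), applied to the log-odds $\ell'$ of $q'$, gives

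$$\mathrm{sd}(q)=2\,\mathrm{sd}(q')\le\tfrac12\,\mathrm{sd}(\ell')\le\gamma\sqrt{\ln(4/\hat P(\mathbf e))}.\qquad\square$$

**Proof of Theorem 4.** Let $s\ge1$. We first show that each row satisfies

$$\Big\|\sum_c\Theta_cy_c\Big\|_s^p\le\sum_cT_c\,y_c^p\qquad(y\ge0),\tag{B.3}$$

where under Rule 1 we consider only $y$ supported on the specified value. Under Rule 1 this is an equality, and under Rule 2 it is Jensen's inequality.

Under Rule 3, put $\nu_G=\big(\sum_{c\in G}y_c^p\,m_c/m_G\big)^{1/p}$. The vector $(\Theta_c/\Theta_G)_{c\in G}$ is independent of $\Theta_G$. It is either the constant $1$, or Dirichlet with all counts at least $a$. So Eq. (6), for a net with one node, gives $\|\sum_{c\in G}\Theta_cy_c\|_s\le W_G\nu_G$. By Minkowski's and Jensen's inequalities,

$$\Big\|\sum_c\Theta_cy_c\Big\|_s^p\le\Big(\sum_GW_G\nu_G\Big)^p\le W^{p-1}\sum_GW_G\nu_G^p=\sum_cT_c\,y_c^p .$$

Now fix a prefix $x_1,\dots,x_i$. Let $Y$ be the sum, over its completions in $A$, of the product of the entries selected for $X_{i+1},\dots,X_n$. Let $U$ be the same sum with the modified entries. We show that $\|Y\|_s^p\le U$ by downward induction on $i$.

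For $i=n$, both sides equal the indicator of $A$. For $i<n$, write $Y=\sum_c\Theta_cY_c$ and $U=\sum_cT_cU_c$, where $c$ ranges over the values of $X_{i+1}$. The row $(\Theta_c)$ is independent of $(Y_c)$. Minkowski's inequality conditional on the row, followed by Eq. (B.3), gives

$$\|Y\|_s^p\le\Big\|\sum_c\Theta_c\|Y_c\|_s\Big\|_s^p\le\sum_cT_c\|Y_c\|_s^p\le U .$$

The case $i=0$ is the claim.

For $s_0\le s<0$ we have $0<p<1$. Minkowski's inequality, Jensen's inequality and Eq. (6) all reverse, and so does every inequality above. (If $W=0$, the reversed Eq. (B.3) is trivial.) □

**Proof of Theorem 5.** Define $u>0$ by $1/u=1/s_+-1/r_-$. Hölder's inequality gives

$$\|e^{\ell}\|_u\le\frac{\|P_\Theta(A_+)\|_{s_+}}{\|P_\Theta(A_-)\|_{r_-}} .$$

By Markov's inequality, $\ell$ exceeds $\ln\|e^\ell\|_u+t/u$ with probability at most $e^{-t}=\delta/2$. By Theorem 4, this level is at most the upper endpoint in Eq. (7). Exchanging $A_+$ and $A_-$ treats the lower endpoint.

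Suppose now that the count floor is $a$. Rules 2 and 3 return the mean rows. By Eq. (6), Rule 1 gives $T_c\le\hat\Theta_c$ for $s\ge1$, and $T_c\ge\hat\Theta_c$ for $s<0$. So for $A=A_\pm$ and $\lambda=\sqrt{(2a+1)L_A}$,

$$b_s(A)\le-\frac{\lambda^2}{2a+s}+\frac ts\quad(s\ge1),\qquad b_r(A)\ge-\frac{\lambda^2}{2a+r}+\frac tr\quad(s_0\le r<0).$$

Choose

$$s=\frac{2a\sqrt t}{\lambda-\sqrt t},\qquad r=-\frac{2a\sqrt t}{\lambda+\sqrt t}.$$

The hypothesis on $t$ says that $\lambda\le(2a+1)\sqrt t\le(a-1)\lambda$. This gives $\lambda>\sqrt t$, $s\ge1$ and $r\ge s_0$. With these orders,

$$b_s(A)\le-\frac{(\lambda-\sqrt t)^2}{2a},\qquad b_r(A)\ge-\frac{(\lambda+\sqrt t)^2}{2a}.$$

Substituting into Eq. (7) gives Eq. (8). □

**Proof of Theorem 6.** Take roots $X_1,\dots,X_n\in\{-1,1\}$, with $P_\Theta(X_i=1)=B_i\sim\mathrm{Be}(a,a)$. Add a chain of deterministic nodes that compute their partial sums, and put $S=n^{-1/2}\sum_iX_i$. Let $\tau_\pm=\tau(L_\pm^*)>0$. The hypothesis node records whether $S>0$. The evidence node records whether $S\notin(-\tau_-,\tau_+)$. Both are children of the last partial sum, so the treewidth is two.

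Here $A_+=\{S\ge\tau_+\}$ and $A_-=\{S\le-\tau_-\}$. The central limit theorem under $\hat P$ gives $L_\pm\to L_\pm^*$.

Let $\rho^2=\mathrm{Var}(2B_i-1)=1/(2a+1)$, let $\bar\rho^2=1-\rho^2$, and let $G$ be standard Normal. Given $\Theta$, the variable $S$ has mean $n^{-1/2}\sum_i(2B_i-1)$, which converges in distribution to $\rho G$. Its conditional variance $n^{-1}\sum_i4B_i(1-B_i)$ converges in probability to $\bar\rho^2>0$. Apply the Berry–Esseen theorem conditionally on $\Theta$. With $f=-\ln\bar\Phi$, it shows that $\ell(\Theta)$ converges in distribution to

$$\varphi(G)=f\Big(\frac{\tau_-+\rho G}{\bar\rho}\Big)-f\Big(\frac{\tau_+-\rho G}{\bar\rho}\Big).$$

Mills' inequality gives $f'(x)\ge x$ for all real $x$. Hence

$$\varphi'\ge\frac{\rho}{\bar\rho^{\,2}}(\tau_++\tau_-)=\sigma_* .$$

If $G'$ is an independent copy of $G$, then $|\varphi(G)-\varphi(G')|\ge\sigma_*|G-G'|$, so $\mathrm{sd}(\varphi(G))\ge\sigma_*$. Variance is lower semicontinuous under convergence in distribution, which proves claim 1.

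The bound on $\varphi'$ also shows that an interval of length $d$ contains $\varphi(G)$ with probability at most $\Pr(|G|\le d/(2\sigma_*))$. The limiting distribution function is continuous, so the distribution functions converge uniformly. Claim 2 follows, since $\Pr(|G|\le\tau(t))=1-\delta$. □

**Comment#2: Deterministic rows are not essential.** Each is a limit of Dirichlet rows in which one count tends to infinity while the others equal $a$. A diagonal sequence of such nets has the same limit $\varphi(G)$. So Theorem 6 also holds with every row Dirichlet.

## References

[1] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier 20 (1970) 335–402.

[2] C. Borell, Positivity improving operators and hypercontractivity, Math. Z. 180 (1982) 225–234.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] B.C. Carlson, A hypergeometric mean value, Proc. Amer. Math. Soc. 16 (1965) 759–766.

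[5] H. Chan, A. Darwiche, When do numbers really matter?, J. Artificial Intelligence Res. 17 (2002) 265–287.

[6] R. Dechter, Bucket elimination: A unifying framework for reasoning, Artificial Intelligence 113 (1999) 41–85.

[7] Q. Deng, H. Peng, J. Zou, Sharp power-mean comparisons for Gauss hypergeometric functions, arXiv:2609.28944, 2026.

[8] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975) 1061–1083.

[9] M. Henrion, M. Pradhan, B. Del Favero, K. Huang, G. Provan, P. O'Rorke, Why is diagnosis using belief networks insensitive to imprecision in probabilities?, in: UAI-96, 1996.

[10] P.M. Hooper, Exact distribution theory for belief net responses, Bayesian Analysis 3 (2008) 615–624.

[11] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, B. Hoehn, Improved mean and variance approximations for belief net responses via network doubling, in: UAI-09, 2009.

[12] H. Kesten, On the speed of convergence in first-passage percolation, Ann. Appl. Probab. 3 (1993) 296–338.

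[13] G. Kleiter, Propagating imprecise probabilities in Bayesian networks, Artificial Intelligence 88 (1996).

[14] O. Marchal, J. Arbel, On the sub-Gaussianity of the Beta and Dirichlet distributions, Electron. Commun. Probab. 22 (2017).

[15] K. Nakamura, M. Nishino, N. Yasuda, Variance computation for weighted model counting with knowledge compilation approach, in: AAAI-26, 2026, arXiv:2601.03523.

[16] R.E. Neapolitan, J. Kenevan, Investigation of variances in belief networks, in: UAI-91, 1991.

[17] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[18] Zs. Páles, Inequalities for differences of powers, J. Math. Anal. Appl. 131 (1988) 271–281.

[19] P. Perrault, D. Belomestny, P. Ménard, É. Moulines, A. Naumov, D. Tiapkin, M. Valko, A new bound on the cumulant generating function of Dirichlet processes, arXiv:2409.18621, 2024.

[20] K.C. Richards, Sharp power mean bounds for the Gaussian hypergeometric function, J. Math. Anal. Appl. 308 (2005) 303–313.

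[21] T. Van Allen, A. Singh, R. Greiner, P. Hooper, Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference, Artificial Intelligence 172 (2008) 483–513.
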